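\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, enumerate, hyperref}

\newcommand{\A}{\boldsymbol{A}}
\newcommand{\G}{\boldsymbol{G}}
\newcommand{\M}{\boldsymbol{M}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bomega}{\boldsymbol{\omega}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
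\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title{Gaussian Equivalence of Random Feature Matrices\\ in Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gaussian equivalence principle predicts that, in a training problem, most of a random feature matrix can be replaced by independent Gaussian noise. For general losses, it has been proved for data of Gaussian type in growing dimension. We show that neither restriction is needed. For every bounded feature map and all distributions of the data and the weights, the matrix with $N$ features and a comparable number of samples is equivalent, to any prescribed accuracy, to the $O(N)$ leading singular components of the feature map plus independent Gaussian noise. The equivalence holds for the global minimum of the training objective over delocalized coefficients, with any nonnegative Lipschitz loss and an arbitrary penalty. No convexity is assumed. Under mild moment conditions, a given residual can be replaced by noise if its cut norm is $o(N^{-1/2})$, and this is necessary whenever the retained part has operator norm $O(N^{-1/2})$. For Fourier features with Gaussian data and weights, we compute the cut norm exactly. This gives the sharp threshold for equivalence to an i.i.d.\ matrix in every dimension $d\geq1$.
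\end{abstract}

\section{Introduction}\label{sec:intro}

A kernel machine fits data by a linear combination of kernel functions centered at the samples, and forming its matrix has a cost that is quadratic in the sample size. The random feature method \cite{RR} avoids this cost. It draws weights $\bomega_1,\dots,\bomega_N$ from a distribution $\rho$ and trains only the coefficients of the model
\[
p_{\bc}(\bx)=\sum_{k=1}^N c_k\,\phi(\bx,\bomega_k).
\]
Typical feature maps are $\exp(i\langle\bx,\bomega\rangle)$ and $\max(\langle\bx,\bomega\rangle,0)$. The model is a two-layer network with a frozen hidden layer, and it has become a standard test case for the theory of overparameterized learning.

Let $\bx_1,\dots,\bx_m$ be samples from a distribution $\mu$. We regard the label as part of the sample. With $\A_{j,k}=\phi(\bx_j,\bomega_k)$, a loss $\ell$, and a penalty $R$, the training problem is
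\begin{equation}\label{eq:erm}
\min_{\bc}\ \frac1m\sum_{j=1}^m\ell\big((\A\bc)_j,\bx_j\big)+R(\bc).
\end{equation}
Ridge regression can be solved through the singular value decomposition of $\A$, but other losses and penalties cannot. To analyze them, one would like to replace $\A$, whose $mN$ entries are functions of only $m+N$ independent variables, by a matrix with independent entries.

Such replacements first appeared in the study of spectra, for kernel matrices in \cite{ElK,CS13} and for random feature matrices in \cite{PW,BP}; see \cite{FMPW} for a recent local law. In these works the dimension $d$ is comparable to the size of the matrix. For Fourier features, much smaller dimensions suffice for good conditioning. Building on \cite{ChS}, Chen, Schaeffer, and Ward \cite{CSW} considered data from $\mathcal N(\boldsymbol 0,\frac{\gamma^2}{d}\bI_d)$ and subgaussian weights with variance $\sigma^2$. They proved that $m^{-1}\A^*\A$ is close to the identity when $d\gtrsim\log N$, $m\gtrsim N\log N$, and $\gamma^2\sigma^2-4\log N$ is large. They compared the last condition to an uncertainty principle, and their experiments show good conditioning in very low dimensions. This raises two questions. Do such matrices behave like i.i.d.\ matrices in every problem of the form \eqref{eq:erm}? If so, what is the exact condition on the dimension and the variances?

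For training problems, the replacement is known as Gaussian equivalence. It was established for ridge regression in \cite{MM}, and the underlying central limit theorem was studied in \cite{Goldt}. Hu and Lu \cite{HL} proved it for strongly convex problems with Gaussian data and $m\asymp N\asymp d$. Montanari and Saeed \cite{MS} removed convexity by reducing the question to a central limit theorem that is uniform in $\bc$, which they verified for Gaussian data. Later work treats mixtures \cite{Dandi}, complex-valued features \cite{Kan}, and the scaling $m\asymp N\asymp d^2$ \cite{WHLFM}. The last paper also shows that a low-degree part of the features must in general be left non-Gaussian. Results for abstract feature maps \cite{MMM,DLM} concern ridge regression and assume hypercontractivity or concentration of the singular functions.

\subsection{Our Contributions}

We prove that Gaussian equivalence is a consequence of sampling both the data and the weights independently, and that it needs no high-dimensional structure. Every bounded feature map splits into a deterministic kernel of rank $O(N)$ and a residual that acts in \eqref{eq:erm} as independent Gaussian noise (Theorem \ref{thm:all}). There is no assumption on the dimension, the data, the labels, or the weights. The loss may be non-convex and the penalty may encode discrete constraints.

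We then identify which residuals act as noise. The criterion is that the cut norm is $o(N^{-1/2})$, and we prove a converse (Theorem \ref{thm:cut}). For the Fourier model of \cite{CSW} with Gaussian weights, this answers both questions above (Theorem \ref{thm:fourier}). The threshold is $\gamma\sigma\gg N$ when $d=1$, and it is $\gamma^2\sigma^2-\log N\to\infty$ when $d\gg\log^2N$.

The main new tool is a central limit theorem that holds simultaneously for all delocalized coefficient vectors, including those chosen after seeing the weights (Theorem \ref{thm:clt}).

\subsection{Notation}

Vectors and matrices are written in bold, and $[N]=\{1,\dots,N\}$. The data and the weights lie in probability spaces $(\X,\mu)$ and $(\Omega,\rho)$. We write $\|\cdot\|_p$ for the $\ell^p$ norm of a vector and for the $L^p$ norm of a function. A \emph{kernel} is a complex function $q\in L^2(\mu\otimes\rho)$. It has a singular value decomposition $q=\sum_l\lambda_lu_l(\bx)v_l(\bomega)$, with $\lambda_1\geq\lambda_2\geq\cdots$ and orthonormal systems $\{u_l\}$ and $\{v_l\}$. We denote the sum of the first $r$ terms by $q^{[r]}$ and set $\|q\|_{\op}=\lambda_1$. The \emph{cut norm} \cite{FK}, in its $L^\infty\to L^1$ form, is
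\[
\|q\|_\square=\sup_{|u|,|v|\leq1}\left|\iint u(\bx)q(\bx,\bomega)v(\bomega)\,d\mu\,d\rho\right|
=\sup_{|u|\leq1}\int\left|\int u\,q(\cdot,\bomega)\,d\mu\right|d\rho ,
\]
where $u$ and $v$ are complex. Note that $\|q\|_\square\leq\|q\|_{\op}\leq\|q\|_2$. In asymptotic statements $N\to\infty$ along a sequence, and the spaces, measures, kernels, and losses may all depend on $N$. Constants $C$ do not depend on $N$.

\section{Summary of Main Results}\label{sec:main}

Let $\{\bx_j\}_{j\in[m]}$ and $\{\bomega_k\}_{k\in[N]}$ be independent samples from $\mu$ and $\rho$. Split the feature map as $\phi=\psi+f$, where $\psi$ is a kernel of finite rank and $f$ is the \emph{residual}. We compare the matrices
\begin{equation}\label{eq:G}
\A_{j,k}=\psi(\bx_j,\bomega_k)+f(\bx_j,\bomega_k),\qquad
\G_{j,k}=\psi(\bx_j,\bomega_k)+z_{j,k}\,f(\bx_j,\bomega_k),
\end{equation}
where the $z_{j,k}$ are independent $\mathcal N(0,1)$ variables. Given the data and the weights, the entries of $\G$ are independent Gaussians. Write
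\[
s_{\bc}=\sum_kc_k\psi(\cdot,\bomega_k),\qquad
g_{\bc}=\sum_kc_kf(\cdot,\bomega_k),\qquad
\tilde g_{\bc}=\sum_kc_kz_kf(\cdot,\bomega_k).
\]
The two models predict $p_{\bc}=s_{\bc}+g_{\bc}$ and $\tilde p_{\bc}=s_{\bc}+\tilde g_{\bc}$ on a new sample, with new noise $z_k$.

For $L\geq1$, the coefficients range over
\[
\B_L=\left\{\bc\in\C^N:\ \|\bc\|_\infty\leq L/\sqrt N,\ \ \|s_{\bc}\|_2\leq L\right\}.
\]
The first constraint says that $\bc$ is delocalized, at the scale where the residual contributes a term of order one to the prediction. When $\psi=\phi^{[r]}$, the second constraint follows from $\|p_{\bc}\|_2\leq L$, because $s_{\bc}$ is an orthogonal projection of $p_{\bc}$.

A \emph{loss} is a measurable function $\ell:\C\times\X\to[0,\infty)$ that is $L$-Lipschitz in its first argument and satisfies $\|\ell(0,\cdot)\|_2\leq L$. Examples are the logistic, hinge, and Huber losses, and the non-convex phase retrieval loss $\big||t|-y\big|$. A \emph{penalty} is any function $R:\B_L\to[0,\infty]$ that is finite somewhere. It may depend on the weights, and it may force the coefficients to be real, binary, or quantized. For a matrix $\M$, define the optimal training value
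\[
\T(\M)=\inf_{\bc\in\B_L}\ \frac1m\sum_{j=1}^m\ell\big((\M\bc)_j,\bx_j\big)+R(\bc).
\]
We measure the distance between the two models by
\[
\Delta_L(\A,\G)=\sup_\ell\ \E_{\bomega}\ \sup_R\ \E_{\bx,z}\,\big|\T(\A)-\T(\G)\big| ,
\]
with an outer expectation if necessary. We call $\A$ and $\G$ \emph{equivalent} if $\Delta_L(\A,\G)\to0$ for every fixed $L$.

\subsection{Equivalence for Every Bounded Feature Map}

\begin{theorem}[Gaussian Equivalence in Any Dimension]\label{thm:all}
For every $\eps>0$ and $L\geq1$ there is a constant $K=K(\eps,L)$ with the following property. Let $\mu$ and $\rho$ be arbitrary probability measures, let $\phi$ be measurable with $|\phi|\leq1$, and suppose that
\[
N\geq K,\qquad N/L\leq m\leq LN .
\]
Then there is an integer $r\leq KN$ such that the splitting $\psi=\phi^{[r]}$, $f=\phi-\phi^{[r]}$ satisfies
\[
\Delta_L(\A,\G)\leq\eps .
\]
\end{theorem}

The retained part is a linear model in the $O(N)$ functions $u_1,\dots,u_r$, which do not depend on the sampled data or weights. The same $r$ serves all losses and penalties. Its order cannot be improved (Section \ref{sec:limits}).

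\subsection{A Necessary and Sufficient Condition}

The next theorem concerns a prescribed splitting and allows unbounded feature maps. We say that $f$ satisfies the \emph{moment conditions} if the functions $\int|f|^2d\rho$ on $\X$ and $\int|f|^2d\mu$ on $\Omega$ are uniformly integrable as $N$ varies, and
\begin{equation}\label{eq:lind}
\iint|f|^2\,\one\{|f|>\eta\sqrt N\}\,d\mu\,d\rho\to0\qquad\text{for every }\eta>0 .
\end{equation}
These conditions hold if $|f|^2$ is uniformly integrable, for example if $\|f\|_3$ is bounded.

\begin{theorem}[Cut Norm Criterion]\label{thm:cut}
Suppose that $m\asymp N$, that $\psi$ has rank $O(N)$, and that $f$ satisfies the moment conditions.
\begin{enumerate}[(a)]
\item The matrices $\A$ and $\G$ are equivalent if
\begin{equation}\label{eq:cut}
\sqrt N\,\|f\|_\square\to0 .
\end{equation}
\item Suppose in addition that a centered Gaussian variable $\zeta$ in $\C=\R^2$, possibly degenerate, satisfies
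\begin{equation}\label{eq:flat}
\big\||f|^2-\E|\zeta|^2\big\|_\square+\big\|f^2-\E\zeta^2\big\|_\square\to0 .
\end{equation}
Then (a) also holds with i.i.d.\ noise, that is, with $\G_{j,k}=\psi(\bx_j,\bomega_k)+\zeta_{j,k}$ and $\tilde g_{\bc}=\sum_kc_k\zeta_k$ for independent copies of $\zeta$.
\item Conversely, suppose that $\|\psi\|_{\op}=O(N^{-1/2})$, for example $\psi=0$. If $\A$ and $\G$ are equivalent, with either form of noise, then \eqref{eq:cut} holds.
\end{enumerate}
\end{theorem}

The main task is to show that $g_{\bc}(\bx)$ is nearly Gaussian, as a function of $\bx$, for all $\bc$ at once. A net of coefficient vectors has $e^{CN}$ points, so the failure probability for a single vector must be smaller than every exponential. We reveal the weights one at a time and discard any feature that is correlated with a certain bounded function of the features kept so far. By \eqref{eq:cut} and Markov's inequality, each feature is discarded with conditional probability $o(1)$. The probability of discarding a fixed fraction of them is therefore smaller than every exponential. The features that remain obey the central limit theorem by construction, and a separate estimate shows that any small fraction of the features is negligible.

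The criterion also controls generalization and the squared loss. For an $L$-Lipschitz test loss $\ell'$ with values in $[0,1]$, define the test errors
\[
\mathcal E(\bc)=\int\ell'(p_{\bc}(\bx),\bx)\,d\mu,\qquad
\tilde{\mathcal E}(\bc)=\int\E_z\,\ell'(\tilde p_{\bc}(\bx),\bx)\,d\mu .
\]
An \emph{$\eps$-minimizer} is a point of $\B_L$ whose objective is within $\eps$ of the infimum.

\begin{corollary}[Test Error and Least Squares]\label{cor:test}
Assume the hypotheses of Theorem \ref{thm:cut}(a) or (b), and fix $L$.
\begin{enumerate}[(a)]
\item Let $\eps>0$. For any loss and penalty, the following holds with probability tending to one. For every $\eps$-minimizer $\bc$ for $\A$ there is a $2\eps$-minimizer $\tilde\bc$ for $\G$ with $|\mathcal E(\bc)-\tilde{\mathcal E}(\tilde\bc)|\leq\eps$, and the same is true with the models exchanged.
\item Suppose that $\sqrt N\|f\|_{\op}\to0$. Let $\ell(t,\bx)=|t-y(\bx)|^2$ with $\|y\|_4\leq L$, and let $R(\bc)=\infty$ whenever $\|s_{\bc}\|_4>L$. Then $\E|\T(\A)-\T(\G)|\to0$.
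\end{enumerate}
\end{corollary}

\subsection{The Threshold for Fourier Features}

\begin{theorem}[Sharp Threshold for Fourier Features]\label{thm:fourier}
Let $\phi(\bx,\bomega)=\exp(i\langle\bx,\bomega\rangle)$, with data from $\mathcal N(\boldsymbol 0,\frac{\gamma^2}{d}\bI_d)$ carrying arbitrary labels and with weights from $\mathcal N(\boldsymbol 0,\sigma^2\bI_d)$. Let $m\asymp N$, and let $d\geq1$, $\gamma$, and $\sigma$ depend on $N$ in any way. Set $a=\gamma^2\sigma^2/d$ and
\[
D=\begin{cases}(1+a)^d,& a\leq1,\\ (4a)^{d/2},& a\geq1.\end{cases}
\]
Then $\|\phi\|_\square=D^{-1/2}$. The matrix $\A$ is equivalent to a matrix of i.i.d.\ standard complex Gaussians, independent of the data and the weights, if and only if
\[
D/N\to\infty .
\]
For an arbitrary data distribution on $\R^d$ and the same weights, the equivalence holds if $N\,\E\exp(-\sigma^2\|\bx-\bx'\|_2^2/2)\to0$, where $\bx$ and $\bx'$ are independent samples.
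\end{theorem}

The single condition $D\gg N$ replaces the separate conditions on the dimension and the variances in \cite{CSW}. The quantity $D$ increases with $d$ and with $\gamma\sigma$. Hence $d\geq\log N$ and $\gamma^2\sigma^2\geq4\log N$ give $D\geq N^{\log4}$, which is above the threshold. No lower bound on $d$ is needed. For $d=1$ and $\gamma\sigma\gg N$, a matrix generated by $m+N$ scalars has asymptotically the same optimal training values as one with $mN$ independent entries.

The theorem also shows what good conditioning costs. Above the threshold, Corollary \ref{cor:joint} implies that every $\bc\in\B_L$ has the test error of a Gaussian prediction that is independent of the label. Learning requires a nonzero part $\psi$.

\subsection{Comparison with Similar Results}

The closest result is \cite[Theorem 1]{MS}. It assumes that the feature vector is subgaussian and that its projections are uniformly close to Gaussian. We prove a uniform central limit theorem for general feature maps, and we do not need subgaussianity. Indeed, subgaussianity fails in Theorem \ref{thm:fourier}. For $d=1$, $\gamma\sigma=N^2$, and $c_k=N^{-1/2}$, with high probability $|p_{\bc}|\geq\sqrt N/2$ on a neighborhood of the origin of measure at least $N^{-3}$. To our knowledge, no earlier result gives Gaussian equivalence for general losses in fixed dimension or for an arbitrary data distribution.

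The central limit theorems in \cite{HL} and \cite{WHLFM} use Stein's method and Malliavin calculus in the Gaussian data variable. Our argument uses the independence of the weights instead. Those two papers go further in other directions. They treat strongly convex problems without a constraint on $\bc$, and \cite{WHLFM} also replaces most of the quadratic component by Gaussians, whereas we leave $\psi$ unchanged. The universality theorem of \cite{DSL} covers highly structured matrices, for the squared loss with a convex penalty. Unlike \cite{CSW}, we do not bound extreme singular values.

Several ingredients of the proof are borrowed. The product $\prod_k(1+i\xi_k)$ comes from \cite{SZ,McL}. The sampling bound for the cut norm is a version of those in \cite{AFKK,RV}, and Grothendieck's factorization is used as in \cite{Tropp}. We exchange rows by Lindeberg's method \cite{KM,HL}, with the polynomial approximation of \cite{MS}. The three-part decomposition behind Theorem \ref{thm:all} follows the spectral regularity lemma \cite{Sze}, applied here at the scale $N^{-1/2}$.

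\section{Examples}\label{sec:examples}

\subsection{General Activations with Non-Gaussian Data}

Let $\varphi=\sum_l\alpha_lh_l$ be a fixed real function in $L^2(\mathcal N(0,1))$, expanded in orthonormal Hermite polynomials. Fix $n\geq0$, let $\varphi_{\leq n}$ be the part of degree at most $n$, and set $\nu=\sum_{l>n}\alpha_l^2$.

\begin{corollary}[Equivalence from One Moment of the Data]\label{cor:act}
Let $\phi=\varphi(\langle\bx,\bomega\rangle)$ with $\bomega\sim\mathcal N(\boldsymbol 0,\bI_d)$. Let the data have any distribution on the unit sphere and any labels. Suppose that
\[
m\asymp N,\qquad d^n=O(N),\qquad \eps_N:=N\,\E\langle\bx,\bx'\rangle^{2n+2}\to0 .
\]
Then there is a kernel $q_0$ of rank $o(N)$ with $\|q_0\|_2\to0$ such that $\A$ is equivalent to
\[
\G_{j,k}=\varphi_{\leq n}(\langle\bx_j,\bomega_k\rangle)+q_0(\bx_j,\bomega_k)+\sqrt\nu\,z_{j,k}.
\]
\end{corollary}

\begin{proof}
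Let $q=(\varphi-\varphi_{\leq n})(\langle\bx,\bomega\rangle)$. Then $\int q(\bx,\cdot)q(\bx',\cdot)\,d\rho=\sum_{l>n}\alpha_l^2\langle\bx,\bx'\rangle^l$, so the singular values of $q$ satisfy $\sum_l\lambda_l^4\leq\nu^2\eps_N/N$. Take $r=\lceil\sqrt{\eps_N}N\rceil$, $q_0=q^{[r]}$, and $f=q-q_0$. Then
\[
\|f\|_{\op}^4\leq\nu^2\sqrt{\eps_N}/N^2,\qquad\|q_0\|_2^4\leq r\nu^2\eps_N/N\to0 .
\]
Thus \eqref{eq:cut} holds and $\psi=\phi-f$ has rank $O(N)$. Since the law of $q$ is fixed, $|f|^2$ is uniformly integrable.

It remains to check that $\|q^2-\nu\|_\square\to0$. The function $(\varphi-\varphi_{\leq n})^2-\nu$ is an $L^1$ limit of mean-zero functions $\chi\in L^2(\mathcal N(0,1))$. For each of them, the Cauchy--Schwarz inequality and the Hermite expansion give $\|\chi(\langle\bx,\bomega\rangle)\|_\square^2\leq\|\chi\|_2^2\,\E|\langle\bx,\bx'\rangle|\to0$. The cut norm is at most the $L^1$ norm, so \eqref{eq:flat} holds and Theorem \ref{thm:cut}(b) applies.
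\end{proof}

For $n=1$ this is the usual linear-plus-noise model, with the correction $q_0$. It applies, for instance, when $d\lesssim N\ll d^2$ and the coordinates of $\sqrt d\,\bx$ are unbiased signs that are only $4$-wise independent.

\subsection{Limits of the Equivalence}\label{sec:limits}

\emph{Separation does not replace randomness.} Theorem 4.1 of \cite{CSW} gives concentration for well-separated deterministic weights, such as $\bomega_k=k\sqrt d\,\boldsymbol e_1$. Take these weights, $\gamma\geq1$, and $c_k=N^{-1/2}$. Then $|p_{\bc}(\bx)|\leq N^{-1/2}/|\sin(\sqrt d\,x_1/2)|$, which tends to zero in probability. The i.i.d.\ model predicts a standard complex Gaussian, so equivalence fails however large $\gamma$ is.

\emph{The rank must be of order $N$.} Let $\X=\Omega=\mathbb Z/N\mathbb Z$ with uniform measure, and let $\phi=\exp(2\pi ix\omega/N)$. All $N$ singular values equal $N^{-1/2}$. For $r\leq N/2$, the residual satisfies $\|f\|_2^2\geq1/2$ and $\int|f|^2d\rho\leq1$. Taking $v$ to be random signs and using Khintchine's inequality gives $\|f\|_\square\gtrsim N^{-1/2}$. The proof of Theorem \ref{thm:cut}(c) uses the moment conditions only to bound $\|f\|_2$, so equivalence fails.

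\emph{Some delocalization is needed.} For Fourier features and $\bc=\boldsymbol e_1$, we have $|p_{\bc}|=1$ everywhere, so $p_{\bc}$ is not close to Gaussian.

\section{Theoretical Analysis}\label{sec:theory}

We first bound sampled kernels, then prove the uniform central limit theorem, and then pass from predictions to training values. From Lemma \ref{lem:reg} through Section \ref{sec:swap}, we assume the hypotheses of Theorem \ref{thm:cut}(a), together with \eqref{eq:flat} when the noise is i.i.d. We write $f_k=f(\cdot,\bomega_k)$. The functions $s_{\bc}$ lie in a deterministic space $\mathcal S\subset L^2(\mu)$ of dimension $O(N)$.

\subsection{Sampling a Kernel}

\begin{lemma}[Sampled Cut Norm]\label{lem:sample}
Let $q$ be a kernel, $\M_{j,k}=q(\bx_j,\bomega_k)$, and $\tilde\M_{j,k}=z_{j,k}\M_{j,k}$. For all $m$ and $N$, with suprema over $\|\bb\|_\infty\leq1$,
\begin{align}
\E\sup\Big\|\sum_kb_kq(\cdot,\bomega_k)\Big\|_1&\leq N\|q\|_\square+7\sqrt N\|q\|_2,\label{eq:s1}\\
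\E\sup\|\M\bb\|_1&\leq mN\|q\|_\square+7(m\sqrt N+N\sqrt m)\|q\|_2,\label{eq:s2}\\
\E\sup\|\tilde\M\bb\|_1&\leq7(m\sqrt N+N\sqrt m)\|q\|_2 .\label{eq:s3}
\end{align}
\end{lemma}

\begin{proof}
By duality, the supremum in \eqref{eq:s1} equals $\sup_{|u|\leq1}\sum_k|\int u\,q(\cdot,\bomega_k)\,d\mu|$. By Lemma \ref{lem:sym}, its expectation is at most
\[
N\|q\|_\square+7\,\E\Big\|\sum_k\epsilon_kq(\cdot,\bomega_k)\Big\|_1\leq N\|q\|_\square+7\sqrt N\|q\|_2 .
\]
For \eqref{eq:s2}, condition on the data and apply \eqref{eq:s1} to the kernel $(j,\bomega)\mapsto q(\bx_j,\bomega)$, with the uniform measure on $[m]$. Its $L^2$ norm has expectation at most $\|q\|_2$. Its cut norm has expectation at most $\|q\|_\square+7\|q\|_2/\sqrt m$, by \eqref{eq:s1} with the two variables exchanged. For \eqref{eq:s3}, argue in the same way with the kernel $(j,(\bomega,\boldsymbol z))\mapsto z_jq(\bx_j,\bomega)$. By the Cauchy--Schwarz inequality, its cut norm is at most $m^{-1}(\sum_j\|q(\bx_j,\cdot)\|_2^2)^{1/2}$, which has expectation at most $\|q\|_2/\sqrt m$.
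\end{proof}

Define $\tn q=\sqrt N\|q\|_\square+\|q\|_2$. Since losses are Lipschitz, \eqref{eq:s2} and \eqref{eq:s3} give the following stability property:
\begin{equation}\label{eq:stable}
\text{replacing $f$ by $f+q$, with $\psi$ fixed, changes $\Delta_L$ by at most $C\tn q$.}
\end{equation}
Here $C$ depends only on $L$ and on an upper bound for $N/m$.

We call the residual \emph{regular} if, for some positive $\eta=\eta_N\to0$,
\begin{equation}\label{eq:regular}
|f|\leq\eta\sqrt N\qquad\text{and}\qquad\|f\|_{\op}\leq\eta/\sqrt N .
\end{equation}

\begin{lemma}[Regularization]\label{lem:reg}
There is a set $E\subset\X\times\Omega$ such that $f\one_E$ is regular and $\tn{f-f\one_E}\to0$.
\end{lemma}

\begin{proof}
Let $\eta\to0$ so slowly that the integral in \eqref{eq:lind} is at most $\eta^2$, and put $f'=f\one\{|f|\leq\eta\sqrt N\}$. Then $\|f-f'\|_2\leq\eta$ and $\|f-f'\|_\square\leq\|f-f'\|_1\leq\eta/\sqrt N$. Hence $\theta:=\sqrt N\|f'\|_\square\to0$. Lemma \ref{lem:groth} with $\delta=\sqrt\theta$ gives sets $\X_0$ and $\Omega_0$ of measure $1-o(1)$ such that $f''=f'\one_{\X_0\times\Omega_0}$ satisfies $\|f''\|_{\op}\leq5\sqrt{\theta/N}$. We have $\|f'-f''\|_\square\leq2\|f'\|_\square$, and $\|f'-f''\|_2\to0$ by uniform integrability. After enlarging $\eta$, the kernel $f''$ has the required properties.
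\end{proof}

Replacing $f$ by $f\one_E$ preserves the moment conditions and \eqref{eq:flat}. The next lemma shows that few features have little effect. Let
\[
\Sigma(\bc)=\sum_k|c_k|^2\|f_k\|_2^2 .
\]

\begin{lemma}[Second Moments]\label{lem:second}
Suppose that $\sqrt N\|f\|_{\op}\to0$, and fix $K$. With suprema over $\|\bc\|_\infty\leq K/\sqrt N$,
\begin{align}
&\E\sup\big|\|g_{\bc}\|_2^2-\Sigma(\bc)\big|\to0,\label{eq:iso}\\
&\lim_{\delta\to0}\ \limsup_{N\to\infty}\ \E\sup_{\|\bc\|_2\leq\delta}\big(\|g_{\bc}\|_2^2+\Sigma(\bc)\big)=0 .\label{eq:few}
\end{align}
\end{lemma}

\begin{proof}
The kernel $\kappa(\bomega,\bomega')=\int f(\cdot,\bomega)\overline{f(\cdot,\bomega')}\,d\mu$ satisfies $\|\kappa\|_\square\leq\|f\|_{\op}^2$ and $\|\kappa\|_2\leq\|f\|_{\op}\|f\|_2$. If $I$ is a uniformly random subset of $[N]$, then
\[
\|g_{\bc}\|_2^2-\Sigma(\bc)=4\,\E_I\sum_{k\in I,\ l\notin I}c_k\bar c_l\,\kappa(\bomega_k,\bomega_l).
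\]
For fixed $I$ the two groups of weights are independent. By \eqref{eq:s2}, the left side of \eqref{eq:iso} is at most $4K^2(N\|f\|_{\op}^2+14\sqrt N\|f\|_{\op}\|f\|_2)$, which tends to zero. Next, for every $H>0$,
\[
\Sigma(\bc)\leq H\|\bc\|_2^2+\frac{K^2}{N}\sum_k\big(\|f_k\|_2^2-H\big)_+ .
\]
By uniform integrability, the expectation of the last term tends to zero as $H\to\infty$, uniformly in $N$. Together with \eqref{eq:iso}, this proves \eqref{eq:few}.
\end{proof}

In particular, for a regular residual and either form of noise,
\begin{equation}\label{eq:Gamma}
\Gamma:=\sup_{\bc\in\B_L}\big(\|p_{\bc}\|_2^2+\E_z\|\tilde p_{\bc}\|_2^2\big)\qquad\text{satisfies}\qquad\E\,\Gamma=O(1).
\end{equation}

\subsection{A Uniform Central Limit Theorem}

\begin{theorem}[Uniform Central Limit Theorem]\label{thm:clt}
Suppose that $f$ is regular. Fix $K\geq1$, and let $h=h_N$ be a deterministic function on $\X$ with $|h|\leq1$. Then
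\[
\E\sup_{\bb\in\B_K}\left|\int h\,\big(e^{i\Re p_{\bb}}-\E_z\,e^{i\Re\tilde p_{\bb}}\big)\,d\mu\right|\to0 .
\]
\end{theorem}

\begin{proof}
We first treat the noise in \eqref{eq:G}. In this case
\[
\Phi_{\bb}:=\E_z\,e^{i\Re\tilde p_{\bb}}=\exp\big(i\Re s_{\bb}-V_{\bb}/2\big),
\]
where
\begin{equation}\label{eq:V}
V_{\bb}=\sum_k\big(\Re(b_kf_k)\big)^2=\frac12\sum_k|b_k|^2|f_k|^2+\frac12\Re\sum_kb_k^2f_k^2 .
\end{equation}
Fix $H>1$ and $\delta\in(0,1)$. We will let $N\to\infty$, then $\delta\to0$, and then $H\to\infty$.

\emph{Step 1: Bounding the variance.} Let $Q=N^{-1}\sum_k|f_k|^2$ and $\bar Q=\int|f|^2d\rho$. Then $V_{\bb}\leq K^2Q$, and \eqref{eq:regular} gives
\begin{equation}\label{eq:Q}
\E\|Q-\bar Q\|_2^2\leq N^{-1}\|f\|_4^4\leq\eta^2\|f\|_2^2\to0 .
\end{equation}
Setting $h$ to zero on $\{\bar Q>H-1\}$ changes the integral by at most $2\|f\|_2^2/(H-1)$. We make this change. By \eqref{eq:Q}, we then have $\E\,\mu(h\neq0,\,Q>H)\to0$.

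\emph{Step 2: A deterministic net.} We construct a deterministic family $\mathcal W$ of at most $e^{C_\delta N}$ functions with $|w|\leq1$ such that, with probability tending to one,
\begin{equation}\label{eq:net}
\min_{w\in\mathcal W}\|\Phi_{\bb}-w\|_1\leq\delta\qquad\text{for all }\bb\in\B_K .
\end{equation}
Let $q$ be $|f|^2$ or $f^2$. Then $\|q\|_2\leq C\eta\sqrt N$, and hence $\|q-q^{[N]}\|_\square\leq\|q\|_2/\sqrt N\leq C\eta$. The coefficients in \eqref{eq:V} have modulus at most $K^2/N$. By \eqref{eq:s1}, replacing each $q$ by $q^{[N]}$ in \eqref{eq:V} causes an $L^1$ error whose supremum over $\bb$ has expectation $O(\eta)$. Also, $\|Q\|_1$ is bounded with probability tending to one, by \eqref{eq:Q}.

Thus, with probability tending to one, every exponent $i\Re s_{\bb}-V_{\bb}/2$ is within $\delta/2$ of a ball of bounded radius in a deterministic real subspace of $L^1(\mu)$ of dimension $O(N)$. This ball has a $\delta/2$-net of size $e^{C_\delta N}$. Project the values of each net function onto the half-plane $\{\Re t\leq0\}$ and exponentiate. Both operations are $1$-Lipschitz, so the resulting family satisfies \eqref{eq:net}.

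We also fix a $\delta/\sqrt N$-net $\mathcal G$ of $\{\|\bb\|_\infty\leq K/\sqrt N\}$ in the $\ell^\infty$ norm, with at most $(3K/\delta)^{2N}$ points.

\emph{Step 3: Discarding correlated features.} Fix $w\in\mathcal W$ and $\ba\in\mathcal G$, and define real functions on $\X$ by
\[
\chi_k=\one\Big\{\sum_{l<k}|f_l|^2\leq HN\Big\},\qquad\xi_k=\chi_k\Re(a_kf_k).
\]
Then $|\xi_k|\leq K\eta$, and $\sum_k\xi_k^2\leq K^2(H+1)$ once $\eta\leq1$. Hence every product of distinct factors $1+i\xi_k$ has modulus at most $\Lambda=\exp(K^2(H+1)/2)$.

Start from $\Pi_0=1$ and process $k=1,\dots,N$ in order. We \emph{discard} $k$ if
\begin{equation}\label{eq:discard}
\left|\int hw\,\Pi_{k-1}\,\xi_k\,d\mu\right|>\frac{\sqrt\eta}{N},
\end{equation}
and in that case set $\Pi_k=\Pi_{k-1}$. Otherwise we set $\Pi_k=\Pi_{k-1}(1+i\xi_k)$. Summing the increments gives, for every realization of the weights,
\begin{equation}\label{eq:tele}
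\left|\int hw\,(\Pi_N-1)\,d\mu\right|\leq\sqrt\eta .
\end{equation}

The function $hw\Pi_{k-1}\chi_k$ is bounded by $\Lambda$ and is determined by $\bomega_1,\dots,\bomega_{k-1}$. By the definition of the cut norm, the left side of \eqref{eq:discard} has conditional expectation at most $\Lambda|a_k|\|f\|_\square\leq\Lambda K\eta/N$. So, given the past, $k$ is discarded with probability at most $\Lambda K\sqrt\eta$. For large $N$, the probability that at least $\delta^2N$ indices are discarded for some pair $(w,\ba)$ is therefore at most
\[
e^{C_\delta N}\,(3K/\delta)^{2N}\,2^N\,\big(\Lambda K\sqrt\eta\big)^{\delta^2N}.
\]
This tends to zero, because $\eta\to0$ while all other parameters are fixed.

\emph{Step 4: Restoring the discarded features.} Work on the event that \eqref{eq:net} holds and that fewer than $\delta^2N$ indices are discarded for every pair. Given $\bb\in\B_K$, choose $w$ as in \eqref{eq:net} and $\ba\in\mathcal G$ with $\|\bb-\ba\|_\infty\leq\delta/\sqrt N$. Let $\bb'$ be $\ba$ with the coordinates discarded for $(w,\ba)$ set to zero. Then
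\begin{equation}\label{eq:close}
\|\bb-\bb'\|_\infty\leq2K/\sqrt N,\qquad\|\bb-\bb'\|_2\leq(K+1)\delta .
\end{equation}
By \eqref{eq:net} and \eqref{eq:tele},
\begin{equation}\label{eq:first}
\left|\int h\,(\Phi_{\bb}\Pi_N-\Phi_{\bb})\,d\mu\right|\leq\sqrt\eta+(\Lambda+1)\delta .
\end{equation}
On $\{Q\leq H\}$, every $\chi_k$ equals one. Since $\log(1+i\xi)=i\xi+\xi^2/2+O(|\xi|^3)$, on this set we have
\[
\Phi_{\bb}\Pi_N=\exp\Big(i\Re p_{\bb}-i\Re g_{\bb-\bb'}+\tfrac12(V_{\bb'}-V_{\bb})+O(K^3H\eta)\Big).
\]
On the same set, $V_{\bb},V_{\bb'}\leq K^2H$ and $|V_{\bb}-V_{\bb'}|\leq2K\sqrt H\,V_{\bb-\bb'}^{1/2}$. Moreover, $\int V_{\bb-\bb'}\,d\mu\leq\Sigma(\bb-\bb')$. It follows that
\begin{multline}\label{eq:secondpart}
\int|h|\,\big|\Phi_{\bb}\Pi_N-e^{i\Re p_{\bb}}\big|\,d\mu\\
\leq C_{K,H}\Big(\|g_{\bb-\bb'}\|_2+\Sigma(\bb-\bb')^{1/2}+\eta+\mu(h\neq0,\,Q>H)\Big).
\end{multline}
By \eqref{eq:close} and \eqref{eq:few}, the expected suprema of the right sides of \eqref{eq:first} and \eqref{eq:secondpart} vanish as $N\to\infty$ and then $\delta\to0$. The integral in the theorem is bounded by $2$, so the exceptional event contributes $o(1)$. Letting $H\to\infty$ proves the theorem for the noise in \eqref{eq:G}.

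For i.i.d.\ noise, $V_{\bb}$ is replaced by the number obtained by substituting $\E|\zeta|^2$ and $\E\zeta^2$ for $|f_k|^2$ and $f_k^2$ in \eqref{eq:V}. The two kernels in \eqref{eq:flat} have cut norm $o(1)$ and $L^2$ norm $o(\sqrt N)$. By \eqref{eq:s1}, the substitution causes an $L^1$ error whose supremum over $\bb$ has expectation $o(1)$. This proves the second case.
\end{proof}

\begin{corollary}[Joint Laws of Predictions]\label{cor:joint}
Fix $n$ and $L$. Let $\Psi:\C^n\times\X\to\R$ be deterministic, bounded, and Lipschitz in its first $n$ arguments, with bounds independent of $N$ and $\bx$. Then
\[
\E\sup_{\bc^1,\dots,\bc^n\in\B_L}\left|\int\Big(\Psi(p_{\bc^1},\dots,p_{\bc^n},\bx)-\E_z\Psi(\tilde p_{\bc^1},\dots,\tilde p_{\bc^n},\bx)\Big)d\mu\right|\to0 .
\]
\end{corollary}

\begin{proof}
The change of $f$ in Lemma \ref{lem:reg} moves $p_{\bc}$ and $\tilde p_{\bc}$ by amounts whose $L^1$ norms have expected supremum $o(1)$. This follows from \eqref{eq:s1} for $p_{\bc}$ and from a variance bound for $\tilde p_{\bc}$. So we may assume that $f$ is regular.

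Fix $T,\eps>0$. Restrict $\Psi(\cdot,\bx)$ to $[-T,T]^{2n}$ and extend it by reflection to a periodic Lipschitz function. A Fej\'er mean of fixed order approximates it within $\eps$ and is bounded by $\sup|\Psi|$. This mean is a sum of a fixed number of terms $h_{\boldsymbol t}(\bx)\exp(i\Re\sum_lt_ly_l)$, with bounded coefficients $h_{\boldsymbol t}$ and fixed frequencies $\boldsymbol t\in\C^n$. We have $\sum_lt_lp_{\bc^l}=p_{\bb}$, where $\bb=\sum_lt_l\bc^l$ lies in $\B_K$ for a fixed $K$, and likewise for $\tilde p$. Thus Theorem \ref{thm:clt} applies to each term. In either model, the probability that the predictions leave the cube is at most $n\Gamma/T^2$. By \eqref{eq:Gamma}, the result follows on letting $N\to\infty$, then $\eps\to0$ and $T\to\infty$.
\end{proof}

\subsection{From Predictions to Training Values}\label{sec:swap}

Fix the weights and the penalty. The set $\{(\bc,R(\bc)):R(\bc)<\infty\}$ has a countable dense subset, so $\T(\M)$ is a decreasing limit of minima over finite sets that do not depend on $\M$ or on the data. By Fatou's lemma, it suffices to prove uniform bounds for penalties that are finite at only finitely many points. We assume this from now on.

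\begin{lemma}[Truncation of the Loss]\label{lem:trunc}
Let $\ell_1,\dots,\ell_m$ be independent nonnegative random functions on a finite set, and let $R$ be a deterministic real function on that set. For every $H>0$,
\[
\E\left[\min_{\bc}\Big(\frac1m\sum_j\ell_j+R\Big)-\min_{\bc}\Big(\frac1m\sum_j\min(\ell_j,H)+R\Big)\right]
\leq\max_{j,\bc}\E\big[\ell_j(\bc)\one\{\ell_j(\bc)\geq H\}\big].
\]
\end{lemma}

\begin{proof}
Truncate one term at a time. At step $j$, let $J$ be the current objective without its $j$-th term, and let $\bc^0$ be the first minimizer of $J$ in a fixed order. Then $\bc^0$ is independent of $\ell_j$. The minima before and after the step both lie in $[J(\bc^0),J(\bc^0)+\ell_j(\bc^0)/m]$. A minimizer $\bc^1$ after the step satisfies $\min(\ell_j(\bc^1),H)\leq\ell_j(\bc^0)$. If $\ell_j(\bc^0)<H$, the truncation is therefore inactive at $\bc^1$ and the two minima agree. So the step changes the minimum by at most $m^{-1}\ell_j(\bc^0)\one\{\ell_j(\bc^0)\geq H\}$. Take expectations and sum over $j$.
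\end{proof}

\begin{theorem}[Equivalence for Bounded Losses]\label{thm:bounded}
Suppose that $f$ is regular, and let $\ell$ be a loss with $\ell\leq H$ for a fixed $H$. Then
\[
\E_{\bomega}\sup_R\E_{\bx,z}|\T(\A)-\T(\G)|\to0 .
\]
\end{theorem}

\begin{proof}
Fix $\delta>0$ and condition on the weights. Since $\mathcal S$ has dimension $O(N)$, we can partition $\B_L$ into at most $e^{C_\delta N}$ cells such that $\bc-\bc'\in\delta\B_1$ whenever $\bc$ and $\bc'$ share a cell. From each cell on which $R$ is somewhere finite, keep one point that minimizes $R$. Call the resulting set $\mathcal C$. For $\M\in\{\A,\G\}$, restricting the minimization to $\mathcal C$ changes $\T(\M)$ by at most $L\delta\,\Xi(\M)$, where
\[
\Xi(\M)=\sup_{\bc\in\B_1}m^{-1}\|\M\bc\|_1 .
\]
We claim that $\E\,\Xi(\M)=O(1)$. By Lemma \ref{lem:sym}, applied to the unit ball of $\mathcal S$, the part $\psi$ contributes at most $1+7\sqrt{\dim\mathcal S/m}$. The residual and the noise are covered by \eqref{eq:s2} and \eqref{eq:s3}. For i.i.d.\ noise, write $\zeta$ as a complex linear combination of two real Gaussians and apply \eqref{eq:s3} to constant kernels.

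For $\beta>0$, define
\[
\mathcal F(\M)=-\frac1{\beta m}\log\sum_{\bc\in\mathcal C}\exp\Big(-\beta\sum_j\ell\big((\M\bc)_j,\bx_j\big)-\beta mR(\bc)\Big).
\]
This differs from the minimum over $\mathcal C$ by at most $C_\delta N/(\beta m)$. Changing one sample and its noise changes $\mathcal F$ by at most $H/m$. By the Efron--Stein inequality, the variance of $\mathcal F$ given the weights is at most $H^2/m$. It remains to compare the conditional means.

Replace the rows of $\A$ by those of $\G$ one at a time. At step $j$, the other rows and the penalty define a Gibbs probability measure $\pi$ on $\mathcal C$, which is independent of $\bx_j$ and of the noise in row $j$. The step changes the mean of $\mathcal F$ by $(\beta m)^{-1}\E[\log U-\log\tilde U]$, where
\[
U=\sum_{\bc}\pi(\bc)\,e^{-\beta\ell(p_{\bc}(\bx_j),\bx_j)},\qquad
\tilde U=\sum_{\bc}\pi(\bc)\,e^{-\beta\ell(\tilde p_{\bc}(\bx_j),\bx_j)} .
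\]
Both variables lie in $[e^{-\beta H},1]$. For fixed $\pi$, the difference $\E U^n-\E\tilde U^n$ is an average over $\pi^{\otimes n}$ of the integrals in Corollary \ref{cor:joint}, with $\Psi(y_1,\dots,y_n,\bx)=\prod_le^{-\beta\ell(y_l,\bx)}$. So it is bounded in modulus by the supremum in that corollary, which does not depend on $\pi$, $j$, or $R$. Approximate the logarithm uniformly on $[e^{-\beta H},1]$ by polynomials and sum over $j$. This gives
\[
\E_{\bomega}\sup_R\big|\E_{\bx,z}[\mathcal F(\A)-\mathcal F(\G)]\big|\to0 .
\]
Hence the upper limit of the quantity in the theorem is at most $C\delta+CC_\delta/\beta$. Let $\beta\to\infty$ and then $\delta\to0$.
\end{proof}

\subsection{Proof of Main Results}

\begin{proof}[Proof of Theorem \ref{thm:cut}]
(a) and (b). By \eqref{eq:stable} and Lemma \ref{lem:reg}, we may assume that $f$ is regular. Since the loss may depend on $N$, it is enough to treat one sequence of losses. We have $\ell(t,\bx)\leq\ell(0,\bx)+L|t|$. By Lemma \ref{lem:trunc}, applied given the weights, replacing $\ell$ by $\min(\ell,H)$ changes either training value by at most $2L^2(1+\Gamma)/H$ in mean. Apply Theorem \ref{thm:bounded}, use \eqref{eq:Gamma}, and let $H\to\infty$.

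(c) Choose $u$ with $|u|\leq1$ such that $F(\bomega)=\int uf(\cdot,\bomega)\,d\mu$ satisfies $\|F\|_1\geq\|f\|_\square/2$. Choose $v$ with $|v|=1$ and $vF=|F|$, and put $c_k=v(\bomega_k)/\sqrt N$. Then
\[
Y:=\int u\,g_{\bc}\,d\mu=\frac1{\sqrt N}\sum_k|F(\bomega_k)|
\]
is nonnegative, with $\E Y\geq\sqrt N\|f\|_\square/2$ and $\operatorname{Var}Y\leq\|f\|_2^2$. The bounds on the rank and the operator norm of $\psi$ give $\E\|s_{\bc}\|_2^2\leq N\|\psi\|_{\op}^2+\|\psi\|_2^2\leq C_0^2$ for a constant $C_0$. Thus $\mathbb P(\bc\notin\B_L)\leq C_0^2/L^2$.

Let $L\geq\max(2,2C_0)$. When $\bc\in\B_L$, take the penalty that is zero at $\bc$ and infinite elsewhere. The noise is centered, so the values of $\E_{\bx,z}[\T(\A)-\T(\G)]$ for the two losses $|t|+\Re(u(\bx)t)$ and $|t|$ differ by exactly $Y$. Therefore $\E[Y\one\{\bc\in\B_L\}]\leq2\Delta_L$. By the Cauchy--Schwarz inequality,
\[
\E Y\leq2\Delta_L+\frac{C_0}{L}\big(\E Y+\|f\|_2\big).
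\]
It follows that $\E Y\leq4\Delta_L+2C_0\|f\|_2/L$. Letting $N\to\infty$ and then $L\to\infty$ proves \eqref{eq:cut}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
Suppose that the theorem fails for some $\eps$ and $L$. Then there is a sequence of models with $N\geq K_N\to\infty$ such that $\Delta_L>\eps$ for every $r\leq K_NN$.

\emph{Step 1: Splitting the spectrum.} Let $\phi=\sum_l\lambda_lu_lv_l$, and let $F_N(t)\in[0,1]$ be the sum of those $\lambda_l^2$ with $N\lambda_l^2\leq t$. Pass to a subsequence along which $F_N(\delta)$ converges to a limit $F(\delta)$ for each $\delta\in\{1,\frac12,\frac13,\dots\}$. These limits decrease to some $F_0$. By a diagonal argument, choose $\theta_N\to0$ such that $F_N(\theta_N)\to F_0$. For fixed $\delta$ and large $N$, write
\[
\phi=\psi+e+f ,
\]
where the three kernels collect the terms with $N\lambda_l^2$ in $(\delta,\infty)$, $(\theta_N,\delta]$, and $[0,\theta_N]$. Then $\psi=\phi^{[r]}$ with $r\leq N/\delta$, and
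\[
\sqrt N\|f\|_{\op}\to0,\qquad\sqrt N\|e\|_{\op}\leq\sqrt\delta,\qquad\|e\|_2\to\eps_\delta:=\sqrt{F(\delta)-F_0}.
\]
Note that $\eps_\delta\to0$ as $\delta\to0$, and that $f$ does not depend on $\delta$.

\emph{Step 2: The moment conditions.} Since $|\phi|\leq1$, almost everywhere we have
\begin{equation}\label{eq:rows}
\sum_l\lambda_l^2|u_l(\bx)|^2\leq1,\qquad\sum_l\lambda_l^2|v_l(\bomega)|^2\leq1 .
\end{equation}
Hence $\int|f|^2d\rho\leq1$ and $\int|f|^2d\mu\leq1$. Truncating the singular value decomposition can create large values, so \eqref{eq:lind} needs a separate argument.

Put $\kappa=\sqrt{\delta/N}\,\psi$. For $l\leq r$ we have $\sqrt{\delta/N}\,\lambda_l\leq\lambda_l^2$. By \eqref{eq:rows}, it follows that $\kappa(\bx,\bomega)=\sum_lP_l(\bx)P'_l(\bomega)$ for vector-valued functions $P$ and $P'$ whose values have Euclidean norm at most one. In particular, $|\kappa|\leq1$. Tensor products give a representation of the same kind for each monomial in $\kappa$ and $\bar\kappa$. Summing over coordinates and using the Cauchy--Schwarz inequality, we obtain
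\begin{equation}\label{eq:mono}
\left|\iint f\,\kappa^j\bar\kappa^{j+1}\right|\leq\|f\|_{\op}\qquad\text{for all }j\geq0 .
\end{equation}
Fix $\eta\in(0,1)$, choose an integer $n$ with $(1-\eta^2\delta)^n\leq1/2$, and set
\[
\Theta=\bar\psi\,\big(1-(1-|\kappa|^2)^n\big).
\]
The factor in parentheses lies in $[0,1]$ and is at most $n|\kappa|$. It is at least $1/2$ where $|\psi|>\eta\sqrt N$. Using $\|\psi\|_2\leq1$ and \eqref{eq:mono}, we get
\begin{align*}
\frac12\iint|\psi|^2\one\{|\psi|>\eta\sqrt N\}
&\leq\iint\psi\Theta=\iint(\phi-e-f)\Theta\\
&\leq n\sqrt{\delta/N}+\|e\|_2+2^n\sqrt{N/\delta}\,\|f\|_{\op}\ \longrightarrow\ \eps_\delta .
\end{align*}
When $\eta\sqrt N\geq1$, the bound $|f|\leq1+|\psi|+|e|$ implies
\[
|f|\,\one\{|f|>3\eta\sqrt N\}\leq2|\psi|\,\one\{|\psi|>\eta\sqrt N\}+3|e| .
\]
So the upper limit of the $L^2$ norm of the left side is at most $2\sqrt{2\eps_\delta}+3\eps_\delta$. The left side does not depend on $\delta$, and letting $\delta\to0$ proves \eqref{eq:lind}.

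\emph{Step 3: Conclusion.} For fixed $\delta$, Theorem \ref{thm:cut}(a) applies to the feature map $\psi+f$. By \eqref{eq:stable}, the splitting of $\phi$ into $\psi$ and $e+f$ satisfies
\[
\limsup_{N\to\infty}\Delta_L\leq C(\sqrt\delta+\eps_\delta),
\]
where $C$ depends only on $L$. Choose $\delta$ so that the right side is less than $\eps$. Since $r\leq N/\delta\leq K_NN$ for large $N$, this is a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:test}]
(a) Partition $\B_L$ into at most $2/\eps+1$ sets on each of which $\mathcal E$ varies by at most $\eps/2$. The partition depends only on the weights, so the restriction to one part can be included in the penalty. By Theorem \ref{thm:cut}, with probability tending to one, the two restricted training values differ by at most $\eps/4$ on every part where they are finite. The same then holds for the unrestricted values. Thus a part that contains an $\eps$-minimizer for one model contains a $2\eps$-minimizer for the other. Finally, $\sup_{\B_L}|\mathcal E-\tilde{\mathcal E}|\to0$ in probability by Corollary \ref{cor:joint}.

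(b) The truncated loss $\min(|t-y|^2,H)$ is bounded and $2\sqrt H$-Lipschitz, so Theorem \ref{thm:cut} applies to it with a larger value of $L$. By Lemma \ref{lem:trunc} and the bounds on $\|y\|_4$ and $\|s_{\bc}\|_4$, it suffices to prove that
\begin{equation}\label{eq:ui}
\lim_{H\to\infty}\limsup_{N\to\infty}\ \E\sup_{\|\bc\|_\infty\leq L/\sqrt N}\int\big(|g_{\bc}|^2-H\big)_+\,d\mu=0 ,
\end{equation}
and that the same holds with the integrand $\E_z(|\tilde g_{\bc}|^2-H)_+$.

For i.i.d.\ noise the latter statement is immediate. For the noise in \eqref{eq:G}, the Gaussian second and fourth moments give $\E_z(|\tilde g_{\bc}|^2-H)_+\leq\min(L^2Q,3L^4Q^2/H)$. By \eqref{eq:Q} and Lemma \ref{lem:reg}, $\E\|Q-\bar Q\|_1\to0$. Since $\bar Q$ is uniformly integrable, the statement for $\tilde g_{\bc}$ follows. To deduce \eqref{eq:ui}, write $(|t|^2-H)_+=|t|^2-\min(|t|^2,H)$ and compare $g_{\bc}$ with this noise. The first terms agree asymptotically by \eqref{eq:iso}. The second terms agree by Corollary \ref{cor:joint} with $\psi=0$.
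\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fourier}]
The labels do not affect the cut norm, since a test function $u$ can be replaced by its conditional expectation given the input. After rescaling, $\phi=\exp(i\sqrt a\langle\bxi,\btheta\rangle)$ with independent standard Gaussian vectors $\bxi$ and $\btheta$. Let $|u|\leq1$ and $F(\btheta)=\E_{\bxi}[u(\bxi)\phi]$, and let $\rho_t$ be the density of $\mathcal N(\boldsymbol 0,t^{-1}\bI_d)$. For $0<t<2$,
\[
\int|F|^2\rho_t\leq\E\exp\Big(-\frac{a}{2t}\|\bxi-\bxi'\|_2^2\Big)=\Big(\frac{t}{t+2a}\Big)^{d/2},\qquad
\int\frac{\rho_1^2}{\rho_t}=\big(t(2-t)\big)^{-d/2}.
\]
By the Cauchy--Schwarz inequality,
\[
\Big(\int|F|\rho_1\Big)^2\leq\big((2-t)(t+2a)\big)^{-d/2}.
\]
Taking $t=1-a$ if $a<1$, and letting $t\to0$ if $a\geq1$, gives $\|\phi\|_\square^2\leq1/D$.

For the lower bound, take $u=v=\exp(i\beta\|\cdot\|_2^2/2)$ with $\beta\in\R$. The Gaussian integral is
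\[
\big|\E[u(\bxi)\,\phi\,v(\btheta)]\big|=\big|(1-i\beta)^2+a\big|^{-d/2}.
\]
This equals $D^{-1/2}$ for $\beta=0$ when $a\leq1$, and for $\beta=\sqrt{a-1}$ when $a\geq1$. Hence $\|\phi\|_\square=D^{-1/2}$.

Now take $\psi=0$, $f=\phi$, and a standard complex Gaussian $\zeta$, so that $\E|\zeta|^2=1=|f|^2$ and $\E\zeta^2=0$. The kernel $f^2$ is obtained by replacing $a$ with $4a$, so $\|f^2\|_\square\leq D^{-1/2}$. Thus $D/N\to\infty$ is the same as \eqref{eq:cut} and implies \eqref{eq:flat}. Both directions follow from Theorem \ref{thm:cut}. For arbitrary data, the Cauchy--Schwarz inequality in $\bomega$ bounds both $\|f\|_\square^2$ and $\|f^2\|_\square^2$ by $\E\exp(-\sigma^2\|\bx-\bx'\|_2^2/2)$, which proves the last statement.
\end{proof}

\section{Summary}

When the data and the weights are sampled independently, a bounded feature map acts in training as a kernel of rank $O(N)$ plus independent Gaussian noise. This holds for all distributions, in all dimensions, and without convexity. The cut norm at the scale $N^{-1/2}$ determines which residuals act as noise, and for Fourier features it gives an exact relation between the dimension, the variances, and the number of features.

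Our results concern delocalized coefficients, and they give no rate of convergence. The constant in Theorem \ref{thm:all} comes from a compactness argument. It would be useful to obtain explicit bounds, and to find a similar criterion for when the retained part can itself be replaced by a Gaussian linear model.

\appendix

\section{Useful Lemmata}

The two lemmas below are standard. We derive the forms used in Section \ref{sec:theory}.

\begin{lemma}[Symmetrization and Contraction]\label{lem:sym}
Let $Y_1,\dots,Y_n$ be i.i.d., let $\mathcal H$ be a separable class of integrable complex functions, and let $\epsilon_k$ be independent random signs. Then
\[
\E\sup_{h\in\mathcal H}\sum_k|h(Y_k)|\leq n\sup_{h\in\mathcal H}\E|h(Y_1)|+7\,\E\sup_{h\in\mathcal H}\Big|\sum_k\epsilon_kh(Y_k)\Big| .
\]
\end{lemma}

\begin{proof}
For real functions, symmetrization and the contraction principle \cite[Lemma 6.3 and Theorem 4.12]{LT} give
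\[
\E\sup_h\Big|\sum_k\big(|h(Y_k)|-\E|h(Y_k)|\big)\Big|\leq4\,\E\sup_h\Big|\sum_k\epsilon_kh(Y_k)\Big| .
\]
The identity $|t|=\frac14\int_0^{2\pi}|\Re(e^{i\theta}t)|\,d\theta$ extends this to complex functions, with constant $2\pi<7$.
\end{proof}

\begin{lemma}[Cut Norm and Operator Norm]\label{lem:groth}
For every kernel $q$ and $\delta\in(0,1)$, there are sets $\X_0\subset\X$ and $\Omega_0\subset\Omega$, each of measure at least $1-\delta$, such that
\[
\|q\one_{\X_0\times\Omega_0}\|_{\op}\leq5\|q\|_\square/\delta .
\]
\end{lemma}

\begin{proof}
Grothendieck's factorization theorem \cite[Section 2]{Pisier} states the following. If a complex matrix satisfies $|\sum_{j,k}B_{j,k}u_jv_k|\leq M$ whenever $|u_j|,|v_k|\leq1$, then there are probability vectors $(\alpha_j)$ and $(\beta_k)$ such that, for all $u$ and $v$,
\[
\Big|\sum_{j,k}B_{j,k}u_jv_k\Big|\leq2M\Big(\sum_j\alpha_j|u_j|^2\Big)^{1/2}\Big(\sum_k\beta_k|v_k|^2\Big)^{1/2}.
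\]
We may assume that $q\neq0$. Choose finite partitions $\{X_j\}$ of $\X$ and $\{O_k\}$ of $\Omega$, and a kernel $q'$ that is constant on each $X_j\times O_k$, with $\|q-q'\|_2\leq\|q\|_\square$. Apply the factorization to $B_{j,k}=\iint_{X_j\times O_k}q'$ with $M=2\|q\|_\square$. Remove the cells with $\alpha_j>\mu(X_j)/\delta$ and those with $\beta_k>\rho(O_k)/\delta$. In each space, the removed cells have total measure at most $\delta$. On the remaining product set, $q'$ has operator norm at most $4\|q\|_\square/\delta$, and $q-q'$ has operator norm at most $\|q\|_\square$.
\end{proof}

\end{document}
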